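# ON ONE-SCENARIO OPTIMALITY THEOREMS WITH NONCONVEX SUBDIFFERENTIALS FOR QUASICONCAVE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a multiplier rule for robust optimization problems in a Banach space with a locally Lipschitz objective. The constraint functions are upper semicontinuous, uniformly locally Lipschitz in the decision variable, and quasiconcave in parameters that range over compact convex sets. No Clarke regularity and no smoothness in the parameters are assumed. For each constraint the rule uses one worst-case scenario and one element of a nonconvex subdifferential, generated by topological critical points whose index is at most the dimension $p$ of the uncertainty set. For finite $p$, this element is a convex combination of at most $p+1$ limiting subgradients at that scenario. Examples show that neither $p$ nor $p+1$ can be lowered and that the rule is strictly stronger than its convexified versions. For twice continuously differentiable finite-dimensional data we also obtain a second-order condition.

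*2020 Mathematics Subject Classification.* 90C17, 90C46, 49J52.

*Key words and phrases.* Robust optimization, Lagrange multipliers, max functions, homological subdifferential, Morse index.

## 1. Introduction

Let $X$ be a Banach space, and consider the uncertain program
$$\text{(UP)}\qquad \inf\{f(x)\mid g_i(x,v_i)\le 0,\ i=1,\dots,m\},$$
where the parameter $v_i$ is only known to lie in a set $\mathcal V_i$. Its robust counterpart [2] is
$$\text{(RP)}\qquad \inf\{f(x)\mid g_i(x,v_i)\le 0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$
A maximizer of $g_i(x,\cdot)$ is called a *worst-case scenario* at $x$. It is natural to ask whether a solution of (RP) is stationary for a single instance of (UP).

Jeyakumar, Li and Lee [12] showed that it is, for smooth data concave in the parameters. Lee and Son [15, Theorem 3.3] treated Lipschitz data. At a local minimizer $x^*$ they found worst-case scenarios $v_i$ and multipliers with
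$$0\in\lambda_0\partial^C f(x^*)+\sum_{i=1}^m\lambda_i\,\partial_x^C g_i(x^*,v_i),\tag{1.1}$$
where $\partial^C$ is Clarke's generalized gradient. They assume that $\mathcal V_i$ is convex, $g_i(x,\cdot)$ is concave, $g_i(\cdot,v_i)$ is Clarke regular, and $\partial^C_xg_i$ is upper semicontinuous.

Results for nonregular data are due to Clarke [5, Theorem 2.8.2], Mordukhovich and Nghia [17], Chuong [4] and Pérez-Aros [18]; see also [9]. These need no concavity, and the later ones use nonconvex subdifferentials. However, they take convex combinations of subgradients over the active or nearly active scenarios. Guo, Ye and Zhang [8] avoid the convex hull for smooth concave inner problems, even with constraints depending on $x$.

Our aim is a rule with one scenario and no convex hull, for data that are neither regular in $x$ nor smooth in $v_i$. The limiting subdifferential is too small for this purpose (Example 4.1). We therefore use a chain
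$$\partial^{[0]}\subset\partial^{[1]}\subset\dots\subset\partial^{[\infty]}$$
of generally nonconvex subdifferentials. For a Lipschitz function on $\mathbb R^n$, the first is the limiting subdifferential and the last is contained in Clarke's. Suppose that $f$ is locally Lipschitz, $\mathcal V_i$ is compact and convex of dimension $p_i\le\infty$, and $g_i$ is upper semicontinuous, uniformly Lipschitz in $x$ near $x^*$, and quasiconcave in $v_i$. Theorem 3.2 then gives
$$0\in\lambda_0\partial^{[0]} f(x^*)+\sum_{i=1}^m\lambda_i\,\partial_x^{[p_i]} g_i(x^*,v_i).\tag{1.2}$$
If $\partial^C_xg_i$ is upper semicontinuous, (1.2) implies (1.1), and the converse fails. If $p_i<\infty$, the $i$th subgradient is a convex combination of at most $p_i+1$ elements of $\partial^{[0]}_xg_i(x^*,v_i)$, whatever the dimension of $X$. For $C^2$ finite-dimensional data, the same method gives a second-order condition (Theorem 3.4).

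We assume compactness of $\mathcal V_i$ where [15] assumes sequential compactness. The two agree for metrizable sets. In a nonseparable space $X$, sequential compactness is insufficient even for (1.1) (Example 4.4).

The chain is modelled on Vichery's homological subdifferential [19], graded as in the truncated microsupport of Kashiwara, Monteiro Fernandes and Schapira [13]. We carry it to Banach spaces by Ioffe's finite-dimensional restrictions [11]. To our knowledge, the estimate for max functions (Theorem 2.6) and the resulting robust rules are new.

Section 2 develops the subdifferentials and proves that estimate. Section 3 contains the optimality theorems, and Section 4 the examples.

## 2. Preliminaries

### 2.1. Subgradients of bounded index

We write $h^\circ(x;d)$ for Clarke's directional derivative. Homology is singular, with coefficients in $\mathbb Z/2$. The letter $E$ denotes a finite-dimensional space, $|\cdot|$ a Euclidean norm on it, and $p$ an element of $\{0,1,\dots,\infty\}$.

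**Definition 2.1.** An open set $O\subset E$ is *$q$-trivial along* a compact set $C$ if every open $W\supset C$ contains an open $W'\supset C$ such that
$$H_q(W',W'\cap O)\to H_q(W,W\cap O)$$
is zero. For $C=\{y\}$ we say *at $y$*.

Let $h$ be continuous near $y$. The point $y$ is *$p$-critical* for $h$ if $\{h<h(y)\}$ fails to be $q$-trivial at $y$ for some integer $0\le q\le p$. A *$p$-slope* of $h$ at $y$ is a derivative $\varphi'(y)$, where $\varphi$ is $C^\infty$ near $y$ and $y$ is $p$-critical for $h-\varphi$.

Taking balls for $W$ and $W'$, we see that an open set is $0$-trivial at $y$ exactly when $y$ lies in its closure. Thus $0$-critical points are local minimizers, and $0$-slopes are proximal subgradients. For Lipschitz $h$, the limits of $0$-slopes at points tending to $y$ are the *limiting subgradients* of $h$ at $y$.

**Lemma 2.1.**

(i) *If $h$ is Lipschitz near $y$ and $h^\circ(y;d)<0$ for some $d$, then $y$ is not $\infty$-critical. Hence every $p$-slope of $h$ at $y$ belongs to $\partial^Ch(y)$.*

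(ii) *Let $h=\min\{h_1,\dots,h_N\}$ with each $h_j$ of class $C^1$, and let $p<\infty$. Every $p$-slope of $h$ at $y$ is a convex combination of at most $p+1$ derivatives $h_j'(y)$ with $h_j(y)=h(y)$.*

(iii) *If $h$ is $C^2$ and $y$ is $p$-critical, then $h'(y)=0$ and $h''(y)$ has at most $p$ negative eigenvalues.*

*Proof.* Normalize $h(y)=0$ and put $O=\{h<0\}$.

(i) For some $\sigma>0$ we have $h(x+td)\le h(x)-\sigma t$ for $x$ near $y$ and small $t\ge0$. Given $W$, choose a small $t_0>0$ and a small neighbourhood $W'$ with $W'+[0,t_0]d\subset W$ and $h<\sigma t_0$ on $W'$. Then $x\mapsto x+td$, $0\le t\le t_0$, is a homotopy of maps $(W',W'\cap O)\to(W,W\cap O)$ ending in a map into $W\cap O$. So the inclusion induces zero. The second assertion follows by applying this to $h-\varphi$.

(ii) Subtracting $\varphi$ and discarding inactive functions, we may assume that $y$ is $p$-critical and all $h_j(y)=0$. Put $O_j=\{h_j<0\}$. Suppose that $0$ is not a convex combination of $p+1$ or fewer of the $h_j'(y)$. By separation, and by (i) applied to a maximum, every intersection of between $1$ and $p+1$ of the $O_j$ is trivial at $y$ in all degrees. The following claim then contradicts criticality.

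*If all intersections of between $1$ and $q+1$ of the open sets $O_1,\dots,O_N$ are trivial at $y$ in all degrees, then their union is $q$-trivial at $y$.*

We use induction on $N$, the case $N=1$ being clear. Put $A=\bigcup_{j<N}O_j$ and $B=O_N$. Both are $q$-trivial. Moreover $A\cap B=\bigcup_{j<N}(O_j\cap O_N)$ is $(q-1)$-trivial, by induction if $q\ge1$ and automatically if $q=0$. Consider the Mayer–Vietoris sequence
$$H_q(W,W\cap A)\oplus H_q(W,W\cap B)\to H_q(W,W\cap(A\cup B))\to H_{q-1}(W,W\cap A\cap B).$$
Choose $W'\subset W$ so that the induced map of left terms is zero, and then $W''\subset W'$ so that the induced map of right terms, from $W''$ to $W'$, is zero. By exactness, the map of middle terms from $W''$ to $W$ is zero.

(iii) By (i), $h'(y)=0$. Suppose that there are $j>p$ negative eigenvalues. The implicit function theorem gives local coordinates $(a,b)$ centred at $y$, with $a\in\mathbb R^j$, in which each $h(\cdot,b)$ is strictly concave with maximum at $a=0$. Given $W$, choose a small box $W'=\{|a|<\delta,\ |b|<\rho\}$ with closure in $W$, such that $h<0$ for $|a|=\delta$ and $|b|\le\rho$.

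The set $M=\{a=0\}$ has codimension $j$, so $H_q(N,N\setminus M)=0$ for all open $N\subset W'$ and $q\le p$. Apply this to $W'$ and $W'\cap O$. The four lemma shows that
$$H_q(W'\setminus M,(W'\cap O)\setminus M)\to H_q(W',W'\cap O)$$
is onto for $q\le p$. Moving $a$ radially to $|a|=\delta$ does not increase $h$ and deforms $W'\setminus M$ into $O$ within $W$. Hence $O$ is $q$-trivial at $y$ for all $q\le p$, a contradiction. □

Put $\theta(t)=te^{-1/t}$ for $t>0$ and $\theta(t)=0$ for $t\le0$. Given a centre $z\in E$, define
$$b_s(x)=\theta(s-|x-z|^2),\qquad s\ge0.$$
These smooth functions tend to $0$ uniformly, with their derivatives, as $s\to0$. The next result is a graded form of the Morse lemma of Kashiwara and Schapira [14, §5.4]. Compactly supported deformations of this kind also appear in [7].

**Lemma 2.2.** *Let $r>0$, let $h$ be continuous on an open set $\Omega\supset\{|x-z|^2\le r\}$, and let $c\in\mathbb R$. Put $O_s=\{x\in\Omega\mid h(x)<c+b_s(x)\}$. If $H_q(O_r,O_0)\ne0$, then there are $s\in[0,r)$ and $y$ such that $|y-z|^2\le s$, $h(y)=c+b_s(y)$, and $y$ is $q$-critical for $h-b_s$.*

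*Proof.* **Step 1.** *If an open set $O$ is $j$-trivial at every point of a compact set $C$ for all $j\le q$, then it is $q$-trivial along $C$.*

Write $H_q[W]=H_q(W,W\cap O)$ and use induction on $q$, starting from the vacuous case $q=-1$. Fix an open $W\supset C$. Call a compact set $D\subset C$ *good* if it has an open neighbourhood $W_D\subset W$ with $H_q[W_D]\to H_q[W]$ zero. Since $C$ is a finite union of good sets, it suffices to show that the union of good sets $D_1,D_2$ is good.

Let $W_1,W_2$ be their neighbourhoods. By induction there is an open $N$ with $D_1\cap D_2\subset N\subset W_1\cap W_2$ and $H_{q-1}[N]\to H_{q-1}[W_1\cap W_2]$ zero. Choose disjoint open sets $N_i\subset W_i$ containing $D_i\setminus N$, and put $W_i'=N\cup N_i$. Then $W_1'\cap W_2'=N$. By naturality of the Mayer–Vietoris sequence, the image in $H_q[W_1\cup W_2]$ of a class in $H_q[W_1'\cup W_2']$ has zero boundary. It is therefore a sum of classes from $W_1$ and $W_2$, and vanishes in $H_q[W]$.

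**Step 2.** On $K=\Omega\setminus O_0$ define the continuous function
$$\rho(x)=\theta^{-1}(h(x)-c)+|x-z|^2,$$
where $\theta^{-1}$ is the inverse of $\theta$ on $[0,\infty)$. Then $O_s=O_0\cup\{\rho<s\}$, and $\{\rho\le r\}$ is compact. If $\rho(y)=s$, then $|y-z|^2\le s$ and $h(y)=c+b_s(y)$. Suppose that the lemma fails. By Step 1, $O_s$ is then $q$-trivial along $C_s=\{\rho=s\}$ for each $s\in[0,r)$.

Take $\alpha\ne0$ in $H_q(O_r,O_0)$. Let $s$ be the infimum of those $t\in[0,r]$ for which $\alpha$ comes from $H_q(O_t,O_0)$. Chains have compact support, so any such $t>0$ can be decreased. In particular $s<r$.

Choose an open $W'$ with $C_s\subset W'\subset O_r$ such that $H_q(W',W'\cap O_s)\to H_q(O_r,O_s)$ is zero. By compactness, $O_t\subset O_s\cup W'$ for some $t\in(s,r)$. By excision, $H_q(O_t,O_s)\to H_q(O_r,O_s)$ is zero. Thus $\alpha$ vanishes in $H_q(O_r,O_s)$, and so it comes from $H_q(O_s,O_0)$. If $s=0$, this gives $\alpha=0$. If $s>0$, it contradicts the definition of $s$. □

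Part (i) of the next lemma is the graded analogue of [19, Proposition 4.4].

**Lemma 2.3.** *Let $\eta$ be a $p$-slope of $h$ at $y$.*

(i) *If continuous functions $h_k$ converge to $h$ uniformly near $y$, then along a subsequence there are $y_k\to y$ and $p$-slopes $\eta_k$ of $h_k$ at $y_k$ with $\eta_k\to\eta$.*

(ii) *If $h$ is Lipschitz near $y$ and $p<\infty$, then $\eta$ is a convex combination of at most $p+1$ limiting subgradients of $h$ at $y$.*

*Proof.* (i) Subtracting a smooth function, we may assume that $\eta=0$, $h(y)=0$ and $y$ is $p$-critical. Let $q\le p$ and $W$ witness the failure of triviality. Any smaller neighbourhood is also a witness, so we may assume $\varepsilon_k:=\sup_W|h_k-h|\to0$. With centre $y$ and small $r>0$, put
$$O_s=\{x\in W\mid h<b_s\},\qquad O_s^k=\{x\in W\mid h_k+\varepsilon_k<b_s\}\subset O_s.$$
As $O_r$ is a neighbourhood of $y$ in $W$, we have $H_q(O_r,O_0)\ne0$. Each compact subset of $O_s$ lies in $O_s^k$ for large $k$. Hence $H_q(O_r^k,O_0^k)\neq0$ for large $k$. Lemma 2.2 yields a $p$-slope $b_s'(y_k)$ of $h_k$, with $|y_k-y|^2\le s<r$. Now let $r\to0$ and choose a diagonal subsequence.

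(ii) Let $h$ be $L$-Lipschitz on a closed ball $B$ centred at $y$, and put
$$e_k(x)=\min_{u\in B}\{h(u)+k|x-u|^2\}.$$
Then $e_k\to h$ uniformly on $B$, and every minimizer satisfies $|u-x|\le L/k$. For $x$ near $y$ and large $k$, the minimizer $u$ is interior, so $2k(x-u)$ is a $0$-slope of $h$ at $u$, of norm at most $2L$.

For fixed $k$, the function $e_k$ is the uniform limit of the corresponding minima over finer and finer finite subsets of $B$. Minimizers over these subsets accumulate only at minimizers over $B$. By (i) and Lemma 2.1(ii), each $p$-slope of $e_k$ at $x$ is therefore a convex combination of at most $p+1$ vectors $2k(x-u)$ with $u$ a minimizer. Apply (i) to $e_k\to h$ and pass to convergent subsequences. □

Now let $U\subset X$ be open, let $\mathcal V$ be a compact Hausdorff space, and let $g:U\times\mathcal V\to\mathbb R$. We keep the labels of [15]:

- **(A1)** $g$ is upper semicontinuous.
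- **(A2)** There is $L$ such that every $g(\cdot,v)$ is $L$-Lipschitz on $U$.
- **(A3)** Every $g(\cdot,v)$ is Clarke regular.
- **(A4)** The map $(x,v)\mapsto\partial^C_xg(x,v)$ is weak\* upper semicontinuous.

Conditions (A1) and (A2) are standing assumptions. We use (A4) only where stated, and we never assume (A3).

**Definition 2.2.** A functional $\xi\in X^*$ belongs to $\partial^{[p]}_xg(x,v)$ if there is a net $(E_\alpha,y_\alpha,w_\alpha,\eta_\alpha)$ with the following properties:

- $E_\alpha$ is a finite-dimensional subspace of $X$, and each $d\in X$ eventually belongs to $E_\alpha$;
- $(y_\alpha,w_\alpha)\to(x,v)$ and $g(y_\alpha,w_\alpha)\to g(x,v)$;
- $\eta_\alpha$ is a $p$-slope at $0$ of the function $E_\alpha\ni e\mapsto g(y_\alpha+e,w_\alpha)$;
- $\langle\eta_\alpha,d\rangle\to\langle\xi,d\rangle$ for all $d\in X$.

For a function $h$ without parameter, take $\mathcal V$ to be a point and write $\partial^{[p]}h(x)$.

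If $X=\mathbb R^n$, then $E_\alpha=X$ eventually, and we simply take limits of $p$-slopes. We call the elements of $\partial_x^{[0]}g(x,v)$ *limiting subgradients at the scenario $v$*.

By Lemma 2.1(i), $\|\eta_\alpha\|\le L$. The Hahn–Banach and Alaoglu theorems therefore give the following compactness property.

$(*)$ *A net with the first three properties has a subnet with the fourth, for some $\xi\in X^*$.*

**Theorem 2.4.** *The sets $\partial^{[p]}_xg(x,v)$ increase with $p$, and the following hold.*

(i) *If $p<\infty$, every element of $\partial^{[p]}_xg(x,v)$ is a convex combination of at most $p+1$ elements of $\partial^{[0]}_xg(x,v)$.*

(ii) *Under (A4), $\partial^{[\infty]}_xg(x,v)\subset\partial^C_xg(x,v)$. For every locally Lipschitz $h$, $\partial^{[\infty]}h(x)\subset\partial^Ch(x)$.*

*Proof.* Monotonicity is immediate. Let $\xi$ be given by a net as in Definition 2.2.

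(i) By Lemma 2.3(ii), for each $\alpha$ and $k\in\mathbb N$ the slope $\eta_\alpha$ is within $1/k$ of a convex combination of $p+1$ $0$-slopes. These are slopes of the same restricted function, at points within $1/k$ of $0$. By (A2), each of the resulting $p+1$ nets, indexed by $(\alpha,k)$, has the first three properties. Use $(*)$ to pass to a subnet on which all these slopes and their weights converge.

(ii) For $d\in E_\alpha$, Lemma 2.1(i) gives $\langle\eta_\alpha,d\rangle\le g_x^\circ(y_\alpha,w_\alpha;d)$. Under (A4) the function $g_x^\circ(\cdot,\cdot;d)$ is upper semicontinuous, so $\langle\xi,d\rangle\le g^\circ_x(x,v;d)$. Without a parameter, this semicontinuity always holds. □

### 2.2. Max functions

Put
$$\psi(x)=\max_{v\in\mathcal V}g(x,v),\qquad \mathcal V(x)=\{v\in\mathcal V\mid g(x,v)=\psi(x)\}.$$
The function $\psi$ is $L$-Lipschitz. Concavity is replaced by the following condition.

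- **(Q)** For all $x$ and $t$, the set $\{v\in\mathcal V\mid g(x,v)\ge t\}$ is empty or contractible.

This holds if $\mathcal V$ is a compact convex subset of a Hausdorff topological vector space and each $g(x,\cdot)$ is quasiconcave. By $\dim\mathcal V$ we mean covering dimension, which for such a set is its affine dimension.

We need four standard facts about Čech cohomology $\check H$ and cohomology with compact supports $H_c$, with coefficients in $\mathbb Z/2$; see [3, Chapters II and IV] and [6, §VIII.7].

- **(T1)** A continuous surjection between compact Hausdorff spaces with contractible fibres induces isomorphisms on $\check H^*$ (Vietoris–Begle).
- **(T2)** For a compact Hausdorff pair $(A,A')$, $\check H^*(A,A')\cong H_c^*(A\setminus A')$.
- **(T3)** Let $Z$ be locally compact Hausdorff, $\pi:Z\to\mathcal V$ continuous, and $\dim\mathcal V\le p$. If $H^n_c(Z)\ne0$, then $H_c^{n-q}(\pi^{-1}(v))\ne0$ for some $v$ and some integer $0\le q\le p$.
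- **(T4)** If $Z$ is closed in an open set $O\subset\mathbb R^n$, then $H_c^{n-q}(Z)\cong H_q(O,O\setminus Z)$.

Fact (T3) follows from the Leray spectral sequence $H^q(\mathcal V;R^j\pi_!(\mathbb Z/2))\Rightarrow H_c^{q+j}(Z)$. The coefficient sheaf has stalks $H_c^j(\pi^{-1}(v))$, and sheaf cohomology on $\mathcal V$ vanishes in degrees above $p$.

The main step is to turn a minimum of the max function into a critical point for one scenario.

**Lemma 2.5.** *Let $\Omega\subset E$ be open and $\dim\mathcal V\le p$. Let $G:\Omega\times\mathcal V\to\mathbb R$ be upper semicontinuous, continuous in $x$, and satisfy (Q). Suppose that $\Psi=\max_vG(\cdot,v)$ has a local minimum at $z$, with value $c$. Then for every small $r>0$ there are $v\in\mathcal V$, $s\in[0,r)$ and $y$ such that*
$$|y-z|^2\le s,\qquad G(y,v)=c+b_s(y),$$
*and $y$ is $p$-critical for $G(\cdot,v)-b_s$.*

*Proof.* Let $n=\dim E$. Take $r$ so small that $B=\{|x-z|^2\le r\}$ lies in $\Omega$ and $\Psi\ge c$ on $B$. Consider the compact sets
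$$A=\{(x,v)\in B\times\mathcal V\mid G(x,v)\ge c\},\qquad A'=\{(x,v)\in B\times\mathcal V\mid G(x,v)\ge c+b_r(x)\}.$$

**Projection to $E$.** The set $A$ projects onto $B$, and $A'$ projects onto $B\setminus T$, where $T=\{x\in B\mid\Psi(x)<c+b_r(x)\}$. The set $T$ is relatively open in $B$, contains $z$, and misses the boundary of $B$. So it is a nonempty open subset of $E$. By (Q), both projections have contractible fibres. With $Z=A\setminus A'$, facts (T1), (T2) and the five lemma give
$$H_c^n(Z)\cong\check H^n(A,A')\cong\check H^n(B,B\setminus T)\cong H_c^n(T)\ne0.$$

**Projection to $\mathcal V$.** By (T3), there are $v\in\mathcal V$ and $q\le p$ such that $H_c^{n-q}(Z_v)\ne0$, where
$$Z_v=\{x\in B\mid c\le G(x,v)<c+b_r(x)\}.$$
Put $O_s=\{x\in\Omega\mid G(x,v)<c+b_s(x)\}$. Since $b_r$ vanishes outside $B$, we have $Z_v=O_r\setminus O_0$. Thus (T4) gives $H_q(O_r,O_0)\ne0$, and Lemma 2.2 completes the proof. □

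**Theorem 2.6.** *Assume (A1), (A2) and (Q), and let $p=\dim\mathcal V$. Then for every $x\in U$,*
$$\partial^{[0]}\psi(x)\subset\bigcup_{v\in\mathcal V(x)}\partial_x^{[p]}g(x,v).$$

*Proof.* Let $\xi\in\partial^{[0]}\psi(x)$ be given by a net $(E_\alpha,y_\alpha,\eta_\alpha)$. For fixed $\alpha$ there is a smooth $\varphi$ near $0\in E_\alpha$ with $\varphi'(0)=\eta_\alpha$ such that $\psi(y_\alpha+\cdot)-\varphi$ has a local minimum at $0$. Apply Lemma 2.5 to $G(e,v)=g(y_\alpha+e,v)-\varphi(e)$. It gives $e$, $w$ and $s$ such that $\varphi'(e)+b_s'(e)$ is a $p$-slope at $e$ of the restriction of $g(y_\alpha+\cdot,w)$ to $E_\alpha$.

Taking $r$ small enough, we obtain for each $k\in\mathbb N$ a point $y_{\alpha k}=y_\alpha+e$, a scenario $w_{\alpha k}$ and a $p$-slope $\eta_{\alpha k}$ with
$$\|y_{\alpha k}-y_\alpha\|+|g(y_{\alpha k},w_{\alpha k})-\psi(y_\alpha)|+\|\eta_{\alpha k}-\eta_\alpha\|<1/k.$$
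On a subnet, $w_{\alpha k}\to v\in\mathcal V$. Since $g(y_{\alpha k},w_{\alpha k})\to\psi(x)$, condition (A1) gives $g(x,v)\ge\psi(x)$. Hence $v\in\mathcal V(x)$, and this subnet shows that $\xi\in\partial^{[p]}_xg(x,v)$. □

## 3. Necessary conditions for optimality in multiplier form

### 3.1. Problems without uncertainty

The following rule is due to Mordukhovich in finite dimensions [16, §5.1] and essentially to Ioffe [10] in Banach spaces. We include the passage from the first case to the second.

**Theorem 3.1.** *Let $\psi_0,\dots,\psi_m$ be Lipschitz near $x^*\in X$, and let $x^*$ locally minimize $\psi_0$ subject to $\psi_i\le0$, $1\le i\le m$. Then there are $\xi_i\in\partial^{[0]}\psi_i(x^*)$ and $\lambda_i\ge0$ such that*
$$\sum_{i=0}^m\lambda_i=1,\qquad\sum_{i=0}^m\lambda_i\xi_i=0,\qquad\lambda_i\psi_i(x^*)=0\quad(1\le i\le m).$$

*Proof.* For each finite-dimensional subspace $E\subset X$, apply the finite-dimensional rule to the problem restricted to $x^*+E$. For $k\in\mathbb N$, replace each resulting limiting subgradient by a $0$-slope within $1/k$ of it, taken at a point within $1/k$ of $x^*$. Direct the pairs $(E,k)$ by inclusion and size. By $(*)$, the slopes and multipliers converge on a subnet, and the three relations hold in the limit. □

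### 3.2. Robust optimality theorems

Let $x^*$ be a local minimizer of (RP). Define $\psi_i$ and $\mathcal V_i(x)$ from $g_i$ as in Subsection 2.2, and put
$$I=\{i\mid\psi_i(x^*)=0\},\qquad p_i=\dim\mathcal V_i.$$
The constraint qualification of [15] is:

- **(ENMFCQ)** There is $d\in X$ with $(g_i)_x^\circ(x^*,v_i;d)<0$ for all $i\in I$ and $v_i\in\mathcal V_i(x^*)$.

We use the following one instead.

- **(CQ)** If $v_i\in\mathcal V_i(x^*)$, $\mu_i\ge0$ and $0\in\sum_{i\in I}\mu_i\partial_x^{[p_i]}g_i(x^*,v_i)$, then $\mu_i=0$ for all $i\in I$.

Under (A4), Theorem 2.4(ii) shows that (ENMFCQ) implies (CQ).

**Theorem 3.2.** *Let $X$ be a Banach space and $x^*$ a local minimizer of (RP). Suppose that $f$ is Lipschitz near $x^*$, each $\mathcal V_i$ is compact Hausdorff, and each $g_i$ satisfies (A1), (A2) and (Q) for $x$ near $x^*$. Then there are $v_i\in\mathcal V_i(x^*)$ and $\lambda_0,\dots,\lambda_m\ge0$, with $\sum_{i=0}^m\lambda_i=1$, such that*
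$$0\in\lambda_0\partial^{[0]}f(x^*)+\sum_{i=1}^m\lambda_i\,\partial_x^{[p_i]}g_i(x^*,v_i),$$
$$\lambda_ig_i(x^*,v_i)=0,\qquad i=1,\dots,m.$$
*If (CQ) holds, then $\lambda_0>0$, so the multipliers can be rescaled to make $\lambda_0=1$.*

*Proof.* The constraints of (RP) are $\psi_i(x)\le0$. Apply Theorem 3.1 with $\psi_0=f$. For $i\ge1$, Theorem 2.6 gives $v_i\in\mathcal V_i(x^*)$ with $\xi_i\in\partial_x^{[p_i]}g_i(x^*,v_i)$. Since $g_i(x^*,v_i)=\psi_i(x^*)$, both relations follow. If $\lambda_0=0$, the multipliers $\lambda_i$, $i\in I$, have sum $1$ and violate (CQ). □

Theorem 2.4 now gives two consequences whose conclusions involve no homology.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, its multipliers and scenarios have the following properties.*

(i) *If all $p_i$ are finite, there are $\xi_0\in\partial^{[0]}f(x^*)$, $\xi_{ij}\in\partial_x^{[0]}g_i(x^*,v_i)$ and $\lambda_{ij}\ge0$ such that*
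$$\lambda_0\xi_0+\sum_{i=1}^m\sum_{j=0}^{p_i}\lambda_{ij}\xi_{ij}=0,\qquad\sum_{j=0}^{p_i}\lambda_{ij}=\lambda_i.$$

(ii) *If each $g_i$ satisfies (A4), then (1.1) holds. If (ENMFCQ) also holds, then $\lambda_0>0$.*

For compact uncertainty sets, part (ii) is the theorem of Lee and Son with regularity removed and concavity weakened to (Q).

For smooth data, Theorem 3.2 is a statement about ordinary gradients. The index then yields second-order information.

**Theorem 3.4.** *Let $X=\mathbb R^n$, let $f$ be $C^2$, and let each $\mathcal V_i$ be a compact convex subset of a Euclidean space. Suppose that $g_i$, $\nabla_xg_i$ and $\nabla^2_xg_i$ are jointly continuous, and that each $g_i(x,\cdot)$ is quasiconcave. Let $x^*$ be a local minimizer of (RP). Then there are $v_i\in\mathcal V_i(x^*)$, multipliers $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$, and a subspace $\Pi\subset\mathbb R^n$ such that, for $\mathcal L=\lambda_0f+\sum_{i=1}^m\lambda_ig_i(\cdot,v_i)$:*

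(i) *$\nabla\mathcal L(x^*)=0$, and $\lambda_ig_i(x^*,v_i)=0$ for $1\le i\le m$;*

(ii) *$\operatorname{codim}\Pi\le\sum_{i\in I}(p_i+1)$, and $\nabla_xg_i(x^*,v_i)$ vanishes on $\Pi$ for $i\in I$;*

(iii) *$\nabla^2\mathcal L(x^*)$ is positive semidefinite on $\Pi$.*

When all $p_i=0$, this is a theorem of Arutyunov [1], whose penalty argument we combine with Lemma 2.5.

*Proof.* For $i\in\{1,\dots,m\}\setminus I$, take $\lambda_i=0$ and any $v_i\in\mathcal V_i(x^*)$. Put $\mathcal V=\prod_{i\in I}\mathcal V_i$, which has dimension $P=\sum_{i\in I}p_i$. With $t^+=\max\{t,0\}$, define
$$G_k(x,v)=f(x)+|x-x^*|^4+k\sum_{i\in I}\bigl(g_i(x,v_i)^+\bigr)^3.$$
Its max function $\Psi_k$ is obtained by replacing $g_i$ with $\psi_i$. By quasiconcavity, the nonempty superlevel sets of $G_k(x,\cdot)$ are star-shaped about any point of $\prod_{i\in I}\mathcal V_i(x)$. So (Q) holds.

Take a closed ball about $x^*$ on which $x^*$ is optimal and the inactive constraints are satisfied. Let $x_k$ minimize $\Psi_k$ on this ball. Since $\Psi_k(x_k)\le f(x^*)$, every cluster point $\bar x$ is feasible and satisfies $f(\bar x)+|\bar x-x^*|^4\le f(x^*)$. Hence $x_k\to x^*$, and $x_k$ is interior for large $k$.

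Apply Lemma 2.5 and Lemma 2.1(iii) at $x_k$, and let $r\to0$ along a subsequence. We obtain $v^k\in\mathcal V$ such that
$$G_k(x_k,v^k)=\Psi_k(x_k),\qquad\nabla_xG_k(x_k,v^k)=0,$$
and $\nabla_x^2G_k(x_k,v^k)$ has at most $P$ negative eigenvalues. If $\psi_i(x_k)>0$, the first equality forces $v_i^k\in\mathcal V_i(x_k)$. Otherwise, for every $v_i$, the $i$th summand and its first two $x$-derivatives vanish at $x_k$. So we may take $v_i^k\in\mathcal V_i(x_k)$ in all cases.

Put $\mu_i^k=3k(\psi_i(x_k)^+)^2$ and $\mathcal L_k=f+\sum_{i\in I}\mu_i^kg_i(\cdot,v_i^k)$. Then $\nabla\mathcal L_k(x_k)\to0$. There is a subspace $\Pi_k$ of codimension at most $P+|I|$ on which $\nabla^2_xG_k(x_k,v^k)$ is positive semidefinite and the gradients $\nabla_xg_i(x_k,v_i^k)$, $i\in I$, vanish. On $\Pi_k$, this Hessian differs from $\nabla^2\mathcal L_k(x_k)$ only by the Hessian of $|x-x^*|^4$ at $x_k$, which tends to $0$.

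Divide $\mathcal L_k$ by $1+\sum_{i\in I}\mu_i^k$. Pass to a subsequence on which the normalized multipliers, the scenarios $v^k$ and the subspaces $\Pi_k$ converge. The limits satisfy (i)–(iii). □

*Remark 3.5.* The bound in (ii) is attained. Minimize $\sum_it_i$ over $(x_i,t_i)\in\mathbb R^{p_i}\times\mathbb R$, subject to $-|x_i-v_i|^2-t_i\le0$ for all $|v_i|\le1$. The origin is a local minimizer, all its multipliers are positive, and only $\Pi=\{0\}$ satisfies (ii) and (iii).

## 4. Examples

Condition (Q) cannot be omitted from Theorem 3.2, as the smooth problems in [15, Examples 4.1 and 4.2] show.

In our first three examples the decision variable is $(x,t)$, the objective is $t$, and there is one constraint $g=\gamma(x,v)-t\le0$, with $\gamma$ concave in $v$. The only worst-case scenario at the origin is $v=0$. Subdifferentials of $g$ are taken with respect to $(x,t)$, at the origin and at $v=0$. A multiplier rule holds there exactly when the subdifferential it uses contains $(0,-1)$.

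The first example shows that the index is sharp and that the convexified rules are weaker.

**Example 4.1.** Let $a_0,\dots,a_k$ be the vertices of a simplex in $\mathbb R^k$ with barycentre $0$, where $k\ge1$. Let $\mathcal V$ be the unit ball of a $p$-dimensional subspace of $\mathbb R^k$, and put
$$\gamma(x,v)=\min_{0\le j\le k}\langle a_j,x-v\rangle.$$
Then (A1), (A2), (A4) and (Q) hold, and $\gamma(x,v)<0$ unless $x=v$. A concave function has proximal subgradients only where it is differentiable, so
$$\partial^{[0]}g=\{(a_0,-1),\dots,(a_k,-1)\}.$$
Representing $(0,-1)$ requires all $k+1$ of these points. By Theorem 2.4(i), $(0,-1)\notin\partial^{[q]}g$ for $q<k$.

(a) If $p=k$, then $\psi=-t$ near the origin, which is therefore a local minimizer. So $p$ cannot be replaced by $p-1$ in Theorem 3.2, nor $p+1$ subgradients by $p$ in Corollary 3.3(i).

(b) If $p<k$, Theorem 3.2 shows that the origin is not a local minimizer. Yet (1.1) holds there, as does the rule formed with the convex hull of the limiting subgradients.

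Theorem 3.2 is also strictly stronger than both parts of Corollary 3.3. To show this we adapt a function familiar from Warga's theory of derivative containers [20].

**Example 4.2.** Let $x\in\mathbb R^2$, $\mathcal V=[-1,1]$ and
$$\gamma(x,v)=\tfrac12x_1-\bigl|\,|x_1|+x_2-v\,\bigr|.$$
Near the origin $\psi=\frac12x_1-t$, so the origin is not a local minimizer. For $v=0$, the vector $(-\frac12,-1,-1)$ is the gradient of $g$ where $x_1,x_2>0$. The vector $(\frac12,1,-1)$ is a proximal subgradient where $x_1=0$ and $x_2<0$. Their midpoint is $(0,0,-1)$, so both conclusions of Corollary 3.3 hold.

Now replace each absolute value $|u|$ by $\sqrt{u^2+\delta^2}$. This gives smooth uniform approximations of $g(\cdot,v)$ with gradients in the compact set
$$K=\{(\tfrac12-\sigma\tau,\,-\sigma,\,-1)\mid\sigma,\tau\in[-1,1]\}.$$
By Lemmas 2.3(i) and 2.1(i), $\partial^{[\infty]}g\subset K$. As $(0,0,-1)\notin K$, Theorem 3.2 excludes the origin.

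The next example explains why the scenario is allowed to vary in Definition 2.2.

**Example 4.3.** Let $x\in\mathbb R$, $\mathcal V=[-1,1]$ and $\gamma(x,v)=\min\{v-x,\ |x|-v\}$. Near the origin $\psi=\frac12(|x|-x)-t$, so the origin is a local minimizer. But $g(\cdot,0)=-x-t$ is linear, with gradient $(-1,-1)$. Thus, without (A4), the rule fails for any subdifferential that depends on $g(\cdot,0)$ alone and agrees with the gradient on linear functions.

Finally, sequential compactness cannot replace compactness.

**Example 4.4.** Let $\omega_1$ be the first uncountable ordinal. Let $X$ be the Banach space of continuous functions on $[0,\omega_1)$ that vanish eventually, with the supremum norm. Let $\mathcal V\subset X^*$ consist of the countably supported probability measures, with the weak\* topology. This set is convex. It is sequentially compact, because every sequence in it is carried by some compact metrizable interval $[0,\beta]$. Put
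$$f(x)=x(0),\qquad g(x,v)=\int x\,dv+\sqrt{1+\|x\|^2}-1.$$
The function $g$ is affine in $v$ and satisfies (A1)–(A4). Every $x\in X$ vanishes somewhere, so $x^*=0$ is the only feasible point of (RP).

Relation (1.1) would read $\lambda_0\delta_0+\lambda_1v=0$ with $\lambda_0+\lambda_1=1$, where $\delta_0$ is evaluation at $0$. Testing it on the indicator function of an interval $[0,\beta]$ carrying $v$ gives $1=0$. So in nonseparable spaces the sequential compactness assumed in [15, Theorem 3.3] has to be strengthened.

## References

[1] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.

[2] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[3] G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997.

[4] T. D. Chuong, *Optimality and duality for robust multiobjective optimization problems*, Nonlinear Anal. **134** (2016), 127–143.

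[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[6] A. Dold, *Lectures on Algebraic Topology*, Springer, 1972.

[7] S. Guillermou and C. Viterbo, *The singular support of sheaves is γ-coisotropic*, Geom. Funct. Anal. **34** (2024).

[8] L. Guo, J. J. Ye, and J. Zhang, *Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs*, arXiv:2303.01474.

[9] N. C. Hung, T. D. Chuong, and N. L. H. Anh, *Optimality and duality for robust optimization problems involving intersection of closed sets*, J. Optim. Theory Appl. **202** (2024), 771–794.

[10] A. D. Ioffe, *Necessary conditions in nonsmooth optimization*, Math. Oper. Res. **9** (1984), 159–189.

[11] A. D. Ioffe, *Approximate subdifferentials and applications II*, Mathematika **33** (1986), 111–128.

[12] V. Jeyakumar, G. Y. Li, and G. M. Lee, *Robust duality for generalized convex programming problems under data uncertainty*, Nonlinear Anal. **75** (2012), 1362–1373.

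[13] M. Kashiwara, T. Monteiro Fernandes, and P. Schapira, *Truncated microsupport and holomorphic solutions of D-modules*, Ann. Sci. École Norm. Sup. (4) **36** (2003), 583–599.

[14] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, 1990.

[15] G. M. Lee and P. T. Sơn, *On nonsmooth optimality theorems for robust optimization problems*, Bull. Korean Math. Soc. **51** (2014), 287–301.

[16] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II*, Springer, 2006.

[17] B. S. Mordukhovich and T. T. A. Nghia, *Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data*, SIAM J. Optim. **23** (2013), 406–431.

[18] P. Pérez-Aros, *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optim. **29** (2019), 1714–1743.

[19] N. Vichery, *Homological differential calculus*, arXiv:1310.4845.

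[20] J. Warga, *Derivative containers, inverse functions, and controllability*, in: Calculus of Variations and Control Theory, Academic Press, 1976, 13–46.
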